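\documentclass[pre,onecolumn,nofootinbib]{revtex4}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ent}{\mathcal{S}}
\newcommand{\Dir}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Superextensive entropy of non normal chains in the linear noise regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identical units with any number of species, coupled along an open asymmetric chain of $N$ nodes, are studied in the linear noise approximation. The chain is stable with a fixed margin, and may be homogeneous or, under a continuity assumption, disordered. We prove that the stationary entropy equals $\Dir N^2/2+o(N^2)$, where $\Dir$ is the energy of a Dirichlet problem on the complex dispersion curve. An obstacle problem on the same curve gives the fraction of principal variances above any exponential level. For a homogeneous chain, $\Dir>0$ exactly when the long loop obtained by joining its ends is unstable, and $\Dir$ rises with exponent $3/2$ at a non degenerate threshold. In the excitatory-inhibitory model of Nicoletti \emph{et al.}, this transition can be crossed at constant spectral abscissa and constant limiting reactivity. On arbitrary networks with bounded Jacobian and a fixed stability margin, exponential amplification and quadratic entropy are shown to be equivalent.
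\end{abstract}

\maketitle

\section{Introduction}

A finite population never rests at its deterministic equilibrium. Demographic noise keeps exciting the damped modes, and a stable focus becomes a source of quasi-cycles \cite{vankampen,mckane}. At large volume the fluctuations are Gaussian and are governed by the Jacobian matrix. When this matrix is non normal, its eigenvalues say little about their size \cite{trefethen,neubert,hennequin,biancalani}. Directed chains are an extreme case. Fanelli \emph{et al.} \cite{fanelli} found that the variance grows exponentially along a stable chain of excitatory and inhibitory units, much as it does in convectively unstable flows \cite{deissler}.

Nicoletti \emph{et al.} \cite{nicoletti} placed the same units on an asymmetric loop of three nodes. Keeping the spectral abscissa $\alpha$ fixed, they observed that both the amplitude and the stationary entropy increase with the numerical abscissa $w$, or reactivity. They proposed that non normality should enter the foundations of out-of-equilibrium thermodynamics. Since thermodynamics concerns large systems, their proposal raises a definite question: what does non normality do to the entropy when the number of nodes grows, and which property of the system controls the effect?

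Later studies have dealt mainly with the rate of entropy production \cite{fyodorov,nagayama,chotibut} and with the covariance spectra of dense random networks \cite{zavatone,feng}. The entropy of an amplifying chain calls for different information. It is the logarithm of a determinant, so it depends on covariance eigenvalues at all exponential scales, whereas a trace sees only the largest. Numerical analysis provides upper bounds on the decay of such eigenvalues for low rank forcing \cite{beckermann}, but the classical bounds are known to miss the strongly reactive regime \cite{baker}.

Here we answer the question within the linear noise approximation, which is also the setting of the thermodynamic analysis of \cite{nicoletti}. We consider identical units with arbitrary local dynamics, coupled through a tridiagonal matrix or a polynomial in it. The chain must have a continuous limiting gain, a definite orientation and a stability margin, in the sense of hypotheses (H1)--(H3) below. Its stationary entropy then obeys
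\begin{equation}\label{intro}
\lim_{N\to\infty}\frac{\Ent_N}{N^2}=\frac{1}{4\pi}\int_X|\nabla h|^2 .
\end{equation}
Here $X$ is the part of the complex dispersion curve on which waves grow as they travel. The function $h$ equals the gain per node at real frequencies, vanishes on $\partial X$, and is harmonic elsewhere. We also find the whole distribution of the exponentially large principal variances. For a homogeneous chain, $\partial X$ is the spectrum of the closed loop, and the entropy of the open, stable chain is superextensive as soon as that loop is unstable. In the model of \cite{nicoletti} this transition can take place while $\alpha$ and the limit of $w$ stay constant.

The link between directional amplification and the spectrum of the periodic system is well established \cite{trefethen,wanjura}. The closest precedent for quadratic growth that we know is due to Lee \emph{et al.} \cite{lee}. They found a super-volume law for the entanglement of a closed bosonic chain after a quench, numerically for macroscopic subsystems and analytically for small ones. We know of no earlier limit formula like (\ref{intro}) for a stationary state. The key step is to identify the covariance form with a weighted supremum norm on the dispersion curve. The counting argument that follows adapts ideas from the theory of widths of analytic functions \cite{widom,fisher}. The appearance of an energy as the limit of a volume ratio parallels the work of Berman and Boucksom \cite{berman}.

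Section II introduces the model. In Section III we study the deterministic response and construct $h$. The principal variances are obtained in Section IV, and the entropy and its transition in Section V. Section VI shows which conclusions persist on arbitrary networks.

\section{Stochastic model}

In the model of \cite{fanelli,nicoletti}, node $i$ has volume $V$ and hosts two species with concentrations $x_i$ and $y_i$. Each individual dies at unit rate. New individuals appear at rates $V/(1+e^{-I^x_i})$ and $V/(1+e^{-I^y_i})$, where
\[
I_i^x=-r\left(y_i-\tfrac12\right)+D\sum_j\Gamma_{ij}(x_j-y_j),\qquad
I_i^y=r\left(x_i-\tfrac12\right)+D\sum_j\Gamma_{ij}(x_j-y_j)
\]
and $\Gamma$ is the Laplacian of the network. Let $\zeta$ collect the deviations from $x_i=y_i=1/2$, multiplied by $\sqrt V$. As $V\to\infty$ one obtains the Langevin equation
\begin{equation}\label{langevin}
\frac{d\zeta}{d\tau}=\J\zeta+\text{white noise of covariance }\mathcal B ,
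\end{equation}
with $\mathcal B=I$, $\J=I\otimes M_0+\Gamma\otimes M_1$ and
\begin{equation}\label{EI}
M_0=\begin{pmatrix}-1&-r/4\\ r/4&-1\end{pmatrix},\qquad
M_1=\frac D4\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.
\end{equation}
All our results concern Eq. (\ref{langevin}). The limit of large volume is thus taken before the limit of many nodes.

We allow $m$ species and any real $m\times m$ matrix polynomial $M(\Lambda)=\sum_k\Lambda^kM_k$, and set
\begin{equation}\label{J}
\J=\sum_k\Gamma_N^k\otimes M_k .
\end{equation}
The matrix $\mathcal B$ is arbitrary, provided its eigenvalues stay between two positive constants as $N$ grows. The $N\times N$ matrix $\Gamma=\Gamma_N$ is tridiagonal:
\[
\Gamma_{jj}=d_j,\qquad \Gamma_{j,j+1}=p_j,\qquad \Gamma_{j+1,j}=q_j .
\]
The three sequences are real and bounded, with $\inf p_j>0$ and $q_j\ge0$. The last diagonal entry may be replaced by any bounded real number depending on $N$. The eigenvalues of $\Gamma_N$ are real, because they are those of the symmetric matrix with off-diagonal entries $\sqrt{p_jq_j}$. We make two assumptions on the network.

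\medskip\noindent
(H1) The empirical eigenvalue distribution of $\Gamma_N$ converges weakly to a measure $\mu$, and $N^{-1}\sum_{j\le N}\ln p_j$ converges to a limit $\ln\bar p$. The \emph{gain per node}
\begin{equation}
Q(\Lambda)=\ln\bar p-\int\ln|\Lambda-x|\,d\mu(x)
\end{equation}
is continuous from $\mathbb C$ to $(-\infty,+\infty]$.

\medskip\noindent
(H2) There is no net drift away from node $1$: $\max_{j\le k<N}\prod_{i=j}^k(q_i/p_i)\le e^{o(N)}$.

\medskip
We write $\Omega=\{Q>0\}$. This set is open and bounded, and may be empty.

The main example is the \emph{homogeneous chain}, obtained by extending the loop of \cite{nicoletti} to $N$ nodes and cutting one link. It has $p_j=\epsilon\in[1/2,1]$, $q_j=1-\epsilon$ and zero row sums, and its eigenvalues lie in $[-2,0]$. Here $\mu$ is an arcsine law, or a point mass if $\epsilon=1$. One has $Q=-\ln|\rho|$, where $\rho$ is the root of larger modulus of $\epsilon\rho^2-(1+\Lambda)\rho+1-\epsilon=0$. Hence $\Omega$ is the interior of the ellipse
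\begin{equation}\label{ellipse}
\Lambda(k)=\epsilon e^{ik}+(1-\epsilon)e^{-ik}-1,\qquad 0\le k<2\pi,
\end{equation}
which carries the Laplacian spectrum of the uncut loop.

The choice $p_j=1$, $q_j=d_j=0$ turns (\ref{J}) into the general translation invariant feedforward chain of finite range. One can also take stationary ergodic coefficients, as in the Hatano-Nelson model \cite{hatano,goldsheid}, with $\inf q_j>0$ and $\langle\ln q\rangle\le\langle\ln p\rangle$. Then (H2) holds and the limits in (H1) exist, almost surely. By the Thouless formula, $Q$ is $\frac12\langle\ln(p/q)\rangle$ minus the Lyapunov exponent of the symmetrized chain \cite{pastur}. Thus (H1) holds whenever that exponent is continuous.

\section{Deterministic limit}

The eigenvalues of $\J$ are those of the matrices $M(x)$, where $x$ runs over the spectrum of $\Gamma_N$. Denote by $\alpha(\cdot)$ the largest real part of an eigenvalue. Our last assumption is stability.

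\medskip\noindent
(H3) There are $\delta>0$ and a compact interval $K$, containing the spectra of all the $\Gamma_N$, such that $\alpha(M(x))\le-\delta$ for all $x\in K$.

\medskip
In particular $\alpha(\J)\le-\delta$. Below, $|\cdot|$ is the Euclidean norm. Terms $o(N)$ are uniform in the vectors involved, but may depend on fixed compact sets and auxiliary parameters.

We first compute the response of the network alone. Let $P_0=1$. For $1\le j\le N$, let $P_j(\Lambda)$ be the characteristic polynomial of the leading $j\times j$ block of $\Gamma_N$, divided by $p_1\cdots p_j$. The three-term recurrence for these determinants reads
\begin{equation}\label{wave}
(\Lambda-\Gamma)\,v(\Lambda)=p_NP_N(\Lambda)\,e_N,\qquad v=(P_0,\dots,P_{N-1})^T .
\end{equation}
For $j<N$ the polynomial $P_j$ does not depend on $N$, and its zeros interlace the eigenvalues of $\Gamma_{j+1}$. They therefore lie in $K$ and have limit distribution $\mu$. Uniformly in $0\le j\le N$,
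\begin{equation}\label{P}
|P_j|=e^{-jQ+o(N)}\ \text{ on compact subsets of }\mathbb C\setminus K,\qquad
|P_j|\le e^{o(N)}\ \text{ on }\overline\Omega .
\end{equation}
The first estimate is weak convergence. The second follows because, by upper semicontinuity of the logarithmic kernel, $\limsup j^{-1}\ln|P_j(\Lambda_j)|\le-Q(\Lambda)$ whenever $\Lambda_j\to\Lambda$.

Put $R(\Lambda)=(\Lambda-\Gamma)^{-1}$, and let $R^{\rm s}$ be the resolvent of the symmetrized matrix, whose norm is at most $1/\mathrm{dist}(\Lambda,K)$. Then
\begin{equation}\label{R}
R_{jk}=\frac{P_{j-1}}{P_{k-1}}R^{\rm s}_{kk}\quad(j\le k),\qquad
R_{jk}=R^{\rm s}_{jk}\prod_{i=k}^{j-1}\sqrt{q_i/p_i}\quad(j>k).
\end{equation}
Indeed, a diagonal similarity gives the second formula and $R_{kk}=R^{\rm s}_{kk}$, by continuity also when some $q_i$ vanish. Above the diagonal, each column of $R$ obeys the same recurrence as $v$. We deduce that for every row vector $g$, on compact subsets of $\mathbb C\setminus K$,
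\begin{equation}\label{response}
|gR(\Lambda)|\le e^{o(N)}\left(|g|+\mathbf 1_{\Omega}(\Lambda)\,e^{NQ(\Lambda)}|g\,v(\Lambda)|\right).
\end{equation}
To see this, note that the entries with $j>k$ are at most $e^{o(N)}$ by (H2). If $Q\le0$, so are the others, by (\ref{P}). If $Q>0$, write $\sum_{j\le k}g_jP_{j-1}=gv-\sum_{j>k}g_jP_{j-1}$, divide by $P_{k-1}$ and use (\ref{P}) again.

The local dynamics enters through the dispersion relation
\begin{equation}
\chi(s,\Lambda)=\det\big(s-M(\Lambda)\big)=0 .
\end{equation}
Take the Riemann surface of each irreducible factor of $\chi$, without its points at infinity, in as many copies as the multiplicity of that factor. The disjoint union $\Sigma$ is the \emph{dispersion curve}. Both $s$ and $\Lambda$ are holomorphic on $\Sigma$, and $\Lambda$ is a proper map of degree $m$. Adding finitely many points gives a compact, possibly disconnected, surface $\overline\Sigma$.

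For each irreducible factor, choose a basis of $\ker(s-M(\Lambda))^m$ over its function field. Clear denominators and assign one basis vector to each copy. This gives a holomorphic column vector $u(\xi)$, $\xi\in\Sigma$, in the generalized eigenspace of $M(\Lambda(\xi))$ for the eigenvalue $s(\xi)$. For $\Lambda$ outside a finite set $Z$, there are $m$ distinct points above $\Lambda$, and their vectors $u(\xi)$ form a basis of $\mathbb C^m$.

We regard $Q$ as a function on $\Sigma$ and define
\begin{equation}
X=\{\xi\in\Sigma:Q>0\},\qquad E=\{\xi\in X:\re s=0\}.
\end{equation}
The points of $E$ are the waves of real frequency that grow along the chain. By (H3), no point with $\re s>-\delta$ lies above $K$, so $Q$ is harmonic near every such point. Also, $\re s$ cannot vanish identically on a component of $\Sigma$, since each component has points above $K$. Every point of $E$ thus lies on an arc contained in $E$.

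Let $h$ be the continuous function on $\overline X$ such that
\begin{equation}\label{dirichlet}
\Delta h=0\ \text{ in }X\setminus E,\qquad h=Q\ \text{ on }E,\qquad h=0\ \text{ on }\partial X .
\end{equation}
It exists because the data are continuous and all boundary points are regular. Those of $E$ lie on arcs, and at $\partial X$ the function $Q$ is a barrier. We refer to \cite{ransford,cornea} for the potential theory used here.

Let $G$ be the Green function of $X$, with singularity $-\ln|\cdot|$ and equal to zero between different components. A nonnegative superharmonic function that vanishes on $\partial X$ is the potential $G\nu$ of its Riesz measure $\nu$. In particular $Q=G\tilde\mu$ on $X$, where $\tilde\mu$ is the pull-back of $\mu$ to $X$, counted with multiplicity. Its mass is at most $m$. The maximum principle gives $0\le h\le Q$, with $h=Q$ wherever $\re s\ge0$. Since $h$ touches the superharmonic function $Q$ from below on $E$, it is superharmonic. So $h=G\nu_0$, with $\nu_0$ carried by $E$.

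For $t>0$, let $h_t$ be the least superharmonic majorant of $(h-t)_+$ on $X$, and put $h_0=h$. We use the following fact \cite[Prop. 2.2.3]{cornea}. If a continuous function has a superharmonic majorant, then its least one is continuous, and is harmonic on any open set where the given function is subharmonic or lies strictly below it. Now $(h-t)_+$ is subharmonic off $E$, and $h_t\le h$. Hence $h_t=G\nu_t$, where
\begin{equation}\label{obstacle}
h_t\ge Q-t\ \text{ on }E,\qquad h_t=Q-t>0\ \text{ on }\supp\nu_t\subset E .
\end{equation}
Minimality also gives
\begin{equation}\label{lip}
0\le h_t-h_{t'}\le t'-t\qquad(0\le t<t').
\end{equation}
We define
\begin{equation}
W(t)=\nu_t(X),\qquad t>0 .
\end{equation}
This function is continuous, nonincreasing and bounded by $m$. Indeed, fix $t_0>0$ and let $\sigma$ be the capacitary measure of a compact neighborhood of $\{Q\ge t_0\}$ in $X$. Then $G\sigma\le1$, with equality on $\{Q\ge t_0\}$. For $t\ge t_0$ we get $W(t)=\int h_t\,d\sigma\le\int Q\,d\sigma=\int G\sigma\,d\tilde\mu\le m$, and (\ref{lip}) gives the other two properties. Finally, $W(t)>0$ exactly when $t<t_*=\max h=\sup_EQ$. We set $t_*=0$ if $E$ is empty.

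\section{Linear noise approximation}

The stationary solution of (\ref{langevin}) is a centered Gaussian with covariance
\[
\C=\int_0^\infty e^{\tau\J}\mathcal B\,e^{\tau\J^T}d\tau .
\]
Let $n=mN$ and call its eigenvalues $c_1\ge\dots\ge c_n$ the principal variances. Replacing $\mathcal B$ by $I$ changes each of them by a bounded factor, so we take $\mathcal B=I$ in all proofs. For a complex row vector $y$, Parseval's identity gives
\begin{equation}\label{form}
|y|_\C^2:=y\,\C y^*=\int_0^\infty|ye^{\tau\J}|^2d\tau=\frac1{2\pi}\int_{\mathbb R}|z(i\omega)|^2d\omega,\qquad z(s)=y(s-\J)^{-1}.
\end{equation}
Since $|ye^{\tau\J}|\ge e^{-\tau\|\J\|}|y|$, we always have
\begin{equation}\label{floor}
c_n\ge\frac1{2\|\J\|}.
\end{equation}

The norm (\ref{form}) controls $z$ pointwise, for any $n\times n$ matrix with $\alpha(\J)\le-\delta$. Let $B(s)=\prod_j(s-\lambda_j)/(s+\bar\lambda_j)$, the product being over the eigenvalues of $\J$. Then $z$ is in the Hardy space of the right half-plane, and $Bz$ is in that of the left half-plane. We have $|B|=1$ on the imaginary axis, and $|B|\ge(\frac{2n-1}{2n+1})^n\ge\frac13$ for $-\delta/2n\le\re s\le0$. The $L^2$ norm of $z$ on any vertical line with $|\re s|\le\delta/2n$ is therefore at most three times its norm on the axis. Cauchy's estimates on discs of radius $\delta/2n$ yield
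\begin{equation}\label{bernstein}
|z^{(l)}(i\omega)|\le \mathrm{const}(l,\delta)\;n^{l+1/2}\,|y|_\C .
\end{equation}

Now split $y=(y_1,\dots,y_N)$ into rows of length $m$, and associate with it a holomorphic function on the dispersion curve:
\begin{equation}
Y(\Lambda)=\sum_{j=1}^Ny_jP_{j-1}(\Lambda),\qquad f_y(\xi)=Y(\Lambda(\xi))\,u(\xi).
\end{equation}
On the exponential scale, the variance of the observable $y\zeta$ can be read from this function.

\begin{lemma}\label{key}
Assume {\rm(H1)--(H3)} and fix $0<\varrho<\delta$. Then
\begin{align}
\sup_Ee^{NQ}|f_y|&\le e^{o(N)}|y|_\C,\label{keya}\\
|y|_\C&\le e^{o(N)}\Big(|y|+\sup_{X\cap\{|\re s|<\varrho\}}e^{NQ}|f_y|\Big).\label{keyb}
\end{align}
\end{lemma}

\begin{proof}
Iterating (\ref{wave}) gives $\J(v\otimes I)=v\otimes M(\Lambda)-P_N(\Lambda)T(\Lambda)$. The $n\times m$ matrix $T(\Lambda)$ is bounded uniformly in $N$ for bounded $\Lambda$. Fix $\xi\in E$, with coordinates $(s_0,\Lambda)$, and let $u=u(\xi)$ and $M=M(\Lambda)$. Multiply the identity
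\[
(s-\J)(v\otimes I)=(v\otimes I)(s-M)+P_NT
\]
by $z(s)$ on the left and by $(s-M)^{-1}u=\sum_{l<m}(s-s_0)^{-l-1}(M-s_0)^lu$ on the right. Since $z$ is holomorphic at $s_0$, taking residues there gives
\[
f_y(\xi)=P_N(\Lambda)\sum_{l<m}\frac1{l!}\,z^{(l)}(s_0)\,T\,(M-s_0)^lu .
\]
The closure of $E$ projects to a compact subset of $\mathbb C\setminus K$. Thus (\ref{P}) and (\ref{bernstein}) prove (\ref{keya}).

For (\ref{keyb}), note that $|z(i\omega)|\le2|y|/|\omega|$ when $|\omega|\ge2\sup_N\|\J\|$. By compactness, it suffices to bound $|z(s)|$ by the right side of (\ref{keyb}) in an $N$-independent neighborhood of each $s_0\in i\mathbb R$.

The polynomial $\chi(s_0,\cdot)$ has no zero on $K$. Choose a circle $|\Lambda|=L>1+\sup_N\|\Gamma_N\|$ that surrounds $K$ and avoids its zeros, and let $\Lambda_a$ be the distinct zeros inside. Choose $0<\varrho'<\varrho$ such that $s_0$ is the only eigenvalue of each $M(\Lambda_a)$ in $|s-s_0|\le\varrho'$. Surround the $\Lambda_a$ by small disjoint closed discs $U_a$ that avoid $K$ and whose boundaries avoid $Z$. If they are small enough, the spectral projection $\Pi(\Lambda)$ of $M(\Lambda)$ for the disc $|s-s_0|<\varrho'$ is holomorphic on $U_a$. So is $(I-\Pi)(s-M)^{-1}$, for $s$ near $s_0$.

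Write $(s-\J)^{-1}$ as a Cauchy integral around $K$ and push the contour outwards. For $s$ near $s_0$ we obtain
\[
(s-\J)^{-1}=\oint_{|\Lambda|=L}R\otimes(s-M)^{-1}\frac{d\Lambda}{2\pi i}-\sum_a\oint_{\partial U_a}R\otimes\Pi\,(s-M)^{-1}\frac{d\Lambda}{2\pi i}.
\]
The first integral is bounded, and so is $(s-M)^{-1}$ on $\partial U_a$. On that circle $\Pi=\sum u(\xi)\tilde u(\xi)$, where the $\tilde u(\xi)$ are the bounded rows of the dual basis. The sum runs over the points above $\Lambda$ with $|s(\xi)-s_0|<\varrho'$. Apply (\ref{response}) to $g_j=y_ju(\xi)$, for which $gv=f_y(\xi)$. This proves (\ref{keyb}).
\end{proof}

We can now count the amplified modes.

\begin{theorem}\label{weyl}
Assume {\rm(H1)--(H3)}, and let $\mathcal N_N(t)$ be the number of principal variances $c_k\ge e^{2Nt}$. For every $t>0$,
\[
\lim_{N\to\infty}\frac{\mathcal N_N(t)}N=W(t).
\]
Moreover, $(2N)^{-1}\ln c_1\to t_*$.
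\end{theorem}

\begin{proof}
Fix $t>0$ and $0<\eta<t/4$.

\emph{Upper bound.} Choose $\lfloor NW(t)\rfloor$ points $\xi_i\in\supp\nu_t$ such that $N^{-1}\sum_i\delta_{\xi_i}\to\nu_t$ weakly. Consider the vectors $y$ for which $f_y$ vanishes at these points, with multiplicity. They form a subspace of codimension at most $NW(t)$. By (\ref{P}), $|f_y|\le e^{o(N)}|y|$ on $X$. The maximum principle improves this to
\[
|f_y|\le e^{o(N)}|y|\exp\Big(-\sum_iG(\cdot,\xi_i)\Big).
\]
On compact subsets of $X$ we have $N^{-1}\sum_iG(\cdot,\xi_i)\ge h_t-o(1)$. This follows by truncating $G$ from above and using Dini's theorem, since $h_t$ is continuous.

By (\ref{obstacle}) and compactness, $h_t\ge Q-t-\eta$ on $\{Q\ge t,\ |\re s|\le\varrho\}$ if $\varrho$ is small. On this set, therefore, $e^{NQ}|f_y|\le e^{N(t+\eta)+o(N)}|y|$. The same bound is immediate where $0<Q<t$. Inequality (\ref{keyb}) and the min-max principle give, for large $N$,
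\begin{equation}\label{up}
\mathcal N_N(t+2\eta)\le NW(t).
\end{equation}

\emph{Lower bound.} Suppose that $W(t)>0$. We construct many meromorphic functions that are controlled by their values on $\supp\nu_t$, and then turn them into observables. Let $F=\{Q\ge\eta\}\cup K$, a compact subset of $\mathbb C$, and let $\tilde F$ be its preimage in $\Sigma$.

The first step is to place the poles. Extend $h_t$ by zero to $\overline\Sigma$. It is positive on the finitely many components of $X$ that meet $\supp\nu_t$, and zero elsewhere. Choose $\theta>0$ such that $h_t>2\theta$ on the part of $\{Q\ge\eta\}$ in those components. Let $\psi$ be the convolution of $(x-\theta)_+$ with an even mollifier supported in $[-\theta/2,\theta/2]$. Then $0\le\psi(h_t)\le h_t$ and
\[
\Delta\psi(h_t)=2\pi(\beta-\nu_t),
\]
where $2\pi\beta$ has the smooth density $\psi''(h_t)|\nabla h_t|^2\ge0$. The support of $\beta$ avoids $\{Q\ge\eta\}$. On each component of $\overline\Sigma$, the measures $\beta$ and $\nu_t$ have equal mass.

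The preimage of $K$ has zero area. Remove from $\beta$ a thin neighborhood of it, and restore the mass on each component by a constant factor. The resulting measure $\beta'$ is supported away from $\tilde F$. The density of $\beta'-\beta$ is as small as we wish in $L^2$, so its potential on $\overline\Sigma$ is uniformly small.

Next choose effective divisors $A_N$ supported in $\supp\beta'$, with $A_N/N\to\beta'$ weakly. Their potentials converge uniformly away from $\supp\beta'$. For large $N$ we thus obtain functions $\varphi_N$ on $\overline\Sigma$ with
\[
\Delta\varphi_N=2\pi\left(A_N/N-a_N\nu_t\right),\qquad |\varphi_N-\psi(h_t)|\le\eta\ \text{ above }\mathcal U .
\]
Here $\mathcal U$ is a fixed bounded neighborhood of $F$. The factor $a_N\to1$ is constant on each component and balances the masses.

Consider the meromorphic functions $g$ on $\overline\Sigma$ whose poles are bounded by $A_N$, and which vanish on the components not meeting $\supp\nu_t$. By the Riemann-Roch theorem, they form a space of dimension at least $NW(t)-o(N)$. The function $N^{-1}\ln|g|+\varphi_N$ is subharmonic off $\supp\nu_t$, so it attains its maximum on $\supp\nu_t$. A nonzero $g$ can therefore be normalized by
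\begin{equation}\label{norm}
\max_{\supp\nu_t}e^{NQ}|g|=1 .
\end{equation}
We have $\varphi_N\le Q-t+\eta$ on $\supp\nu_t$, and $\varphi_N\ge-\eta$ above $\mathcal U$. Hence
\begin{equation}\label{small}
|g|\le e^{-N(t-2\eta)}\quad\text{above }\mathcal U .
\end{equation}

For $\Lambda\in\mathcal U\setminus Z$, define a row vector $\tilde Y(\Lambda)$ by requiring $\tilde Y(\Lambda)u(\xi)=g(\xi)$ at all the points $\xi$ above $\Lambda$. Near $Z$, the dual basis grows at most like a fixed inverse power of the distance. We require $g$ to vanish to a sufficiently high fixed order above $Z\cap\mathcal U$. This costs $O(1)$ dimensions and makes $\tilde Y$ holomorphic in $\mathcal U$.

Fix a cycle $\gamma$ in $\mathcal U\setminus(F\cup Z)$ that winds once around $F$ and is null-homologous in $\mathcal U$. Set
\[
y=\oint_\gamma e_1^TR(\Lambda')\otimes\tilde Y(\Lambda')\,\frac{d\Lambda'}{2\pi i}.
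\]
Since $Q<\eta$ on $\gamma$, the estimates (\ref{response}) and (\ref{small}) give $|y|\le e^{-N(t-3\eta)+o(N)}$. Using (\ref{wave}) at both $\Lambda$ and $\Lambda'$, we find
\[
e_1^TR(\Lambda')v(\Lambda)=\frac{1-P_N(\Lambda)/P_N(\Lambda')}{\Lambda'-\Lambda}.
\]
For $\Lambda\in F$ this yields Hermite's formula
\[
Y(\Lambda)=\tilde Y(\Lambda)-P_N(\Lambda)\oint_\gamma\frac{\tilde Y(\Lambda')}{P_N(\Lambda')(\Lambda'-\Lambda)}\,\frac{d\Lambda'}{2\pi i}.
\]
By (\ref{P}) and (\ref{small}), $e^{NQ}|f_y-g|\le e^{-N(t-3\eta)+o(N)}$ on $\supp\nu_t$. Together with (\ref{norm}) and (\ref{keya}), this gives $|y|_\C\ge e^{-o(N)}$. The linear map $g\mapsto y$ is therefore injective, and $|y|_\C\ge e^{N(t-4\eta)}|y|$ on its range for large $N$. Thus
\begin{equation}\label{low}
\mathcal N_N(t-4\eta)\ge NW(t)-o(N).
\end{equation}

As $W$ is continuous, (\ref{up}) and (\ref{low}) prove the first assertion. The second follows from (\ref{up}) with $t>t_*$, from (\ref{low}) with $t<t_*$, and from (\ref{floor}).
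\end{proof}

\section{Thermodynamics of an open loop}

As in \cite{nicoletti}, the stationary entropy is the Shannon entropy of the Gaussian distribution of fluctuations,
\begin{equation}
\Ent_N=\tfrac12\ln\big((2\pi e)^{n}\det\C\big).
\end{equation}
If $E$ is not empty, Theorem \ref{weyl} shows that a positive fraction of the modes contribute an amount of order $N$ each. Summing these contributions gives our main result.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}, and let $h$ solve {\rm(\ref{dirichlet})}. Then
\begin{equation}\label{law}
\Ent_N=\frac{\Dir}2N^2+o(N^2),\qquad
\Dir=\int_Xh\,d\tilde\mu=\frac1{2\pi}\int_X|\nabla h|^2 .
\end{equation}
Moreover, $\Dir>0$ if and only if $\alpha(M(\Lambda))>0$ for some $\Lambda\in\partial\Omega$.
\end{theorem}

\begin{proof}
By (\ref{floor}),
\[
\ln\det\C=2N\int_0^\infty\mathcal N_N(t)\,dt+O(N).
\]
The integrand is at most $mN$, and it vanishes beyond $t_*+1$ for large $N$. Theorem \ref{weyl} and dominated convergence give $N^{-2}\ln\det\C\to2\int_0^\infty W(t)\,dt$.

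To evaluate this integral, put $\mathcal E(t)=\int h_t\,d\nu_t$. For $0<t<t'$, the symmetry of $G$ gives
\[
\mathcal E(t)-\mathcal E(t')=\int(h_t-h_{t'})\,d(\nu_t+\nu_{t'}).
\]
By (\ref{lip}), this is at most $2(t'-t)W(t)$. It is also at least $2(t'-t)W(t')$. Indeed, $h_t-h_{t'}\ge t'-t$ on $\supp\nu_{t'}$ by (\ref{obstacle}), while $\int(h_t-h_{t'})\,d(\nu_t-\nu_{t'})\ge0$ by the positivity of Green energy. Hence $\mathcal E'=-2W$, and $2\int_0^\infty W=\mathcal E(0^+)$. Using (\ref{obstacle}), (\ref{lip}) and $Q=G\tilde\mu$, we get
\[
\mathcal E(t)=\int(Q-t)\,d\nu_t=\int h_t\,d\tilde\mu-tW(t)\longrightarrow\int h\,d\tilde\mu\qquad(t\to0).
\]
Finally, $\int h\,d\tilde\mu=\int Q\,d\nu_0=\int h\,d\nu_0$. This is the Green energy of $\nu_0$, which equals the Dirichlet integral in (\ref{law}).

Thus $\Dir>0$ exactly when $E$ is not empty. In that case the harmonic function $\re s$ takes positive values in $X$, and hence on $\partial X$. Conversely, suppose that $\re s>0$ at a point above $\partial\Omega$. Since $\Lambda$ is an open map, $X\cap\{\re s>0\}$ is not empty. If $E$ were empty, $Q$ would be a positive harmonic function on this set with zero boundary values, which is impossible.
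\end{proof}

The measure $\tilde\mu$ describes the eigenmodes of the open chain. The first expression for $\Dir$ thus assigns an entropy $Nh/2$ to each of them, where $h$ is the gain continued harmonically from the real frequencies to the position of the mode.

For the homogeneous chain, the criterion of Theorem \ref{main} involves the growth rate of the infinite closed loop,
\[
\alpha_{\rm loop}=\max_k\alpha\big(M(\Lambda(k))\big).
\]

\begin{corollary}\label{transition}
Consider the homogeneous chain, and assume {\rm(H3)}.

{\rm(i)} $\Dir>0$ if and only if $\alpha_{\rm loop}>0$. If $\alpha_{\rm loop}<0$, then $\Ent_N=O(N)$.

{\rm(ii)} Let $\epsilon$ and the finitely many coefficients $M_k$ depend continuously on a parameter, with {\rm(H3)} in force. Suppose that at a threshold value $\epsilon>1/2$ and $\alpha_{\rm loop}=0$. Suppose also that this maximum is attained only by finitely many simple eigenvalue branches $s_i(k)$, at wavenumbers $k_i$ with $b_i=-\re s_i''(k_i)>0$. Put $v_i=|s_i'(k_i)|$, and let $a_i$ be the local maximum of $\re s_i$ at nearby values of the parameter. Then $v_i>0$ and, as the threshold is approached,
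\begin{equation}\label{onset}
\Dir=(1+o(1))\,\frac{2\sqrt2}{3\pi}\sum_i\frac{(a_i)_+^{3/2}}{v_i\sqrt{b_i}} .
\end{equation}
\end{corollary}

\begin{proof}
(i) For $\epsilon>1/2$, the first claim is contained in Theorem \ref{main}. For $\epsilon=1/2$, the set $\Omega$ is empty and the curve (\ref{ellipse}) is $\supp\mu\subset K$, so $\Dir=0$ and $\alpha_{\rm loop}<0$.

If $\alpha_{\rm loop}<0$, then $M$ is stable on a contour slightly outside the curve (\ref{ellipse}), where $|\rho|>1$. Solving the recurrence with $P_1=1+\Lambda/\epsilon$ shows that the coefficient of $\rho^j$ in $P_j$ is a nonzero multiple of $\rho-(1-\epsilon)/\epsilon$. Since $P_j$ has no zeros on the contour, $|P_j|$ is uniformly comparable to $|\rho|^j$ there. By (\ref{R}), and since $|R_{kj}|\le|R_{jk}|$ for $j\le k$, the entries of $R$ decay exponentially away from the diagonal. So $R$ is bounded uniformly in $N$. Cauchy's formula now shows that $e^{\tau\J}$ decays exponentially, uniformly in $N$. Hence $c_1$ is bounded, and (\ref{floor}) gives $\Ent_N=O(N)$.

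(ii) Near a marginal point, use the local coordinate $k+iQ$ defined by $\rho=e^{i(k+iQ)}$. At threshold $\re s<0$ in $X$, so Hopf's lemma gives $\partial_Q\re s=-v_i<0$ at that point. For nearby parameters, compactness and the implicit function theorem show that $X\cap\{\re s\ge0\}$ consists of one cap $0<Q\le\phi_i(k)$ for each $a_i>0$. Here $\phi_i=(1+o(1))\re s_i(k)/v_i$.

The cap has width $O(\sqrt{a_i})$, height $O(a_i)$ and slope $O(\sqrt{a_i})$. On it $h=Q$, so its Dirichlet integral is its area,
\[
(1+o(1))\,\frac43\,\frac{a_i}{v_i}\sqrt{\frac{2a_i}{b_i}} .
\]
Outside the caps we use Dirichlet's principle. Take the trial function $\phi_i\,\big(1-(Q-\phi_i)/\sqrt{a_i}\big)_+$ above each cap, and zero elsewhere. Its gradient is $O(\sqrt{a_i})$ on a region of area $O(a_i)$. The remaining energy is therefore $O(\sum_i(a_i)_+^2)$, and (\ref{onset}) follows.
\end{proof}

We return to the excitatory-inhibitory units (\ref{EI}). Their dispersion relation is
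\begin{equation}\label{dispEI}
(s+1)^2+\frac r{16}(r+2D\Lambda)=0,
\end{equation}
so $\Sigma$ is the $s$ plane. Recall that the reactivity $w$ is the largest eigenvalue of $(\J+\J^T)/2$.

\begin{corollary}\label{frozen}
Place the units {\rm(\ref{EI})} on the homogeneous chain, with $0<D\le r/4$. For every $\epsilon\in[1/2,1]$, one has $\alpha(\J)=-1$ and $w\to D/2-1$ as $N\to\infty$. Let
\begin{equation}
\epsilon_c=\frac12+\frac{\sqrt{r^2+16}+\sqrt{r^2+16-4rD}}{rD}.
\end{equation}
Then $\Ent_N=O(N)$ for $\epsilon<\epsilon_c$, while $\Ent_N/N^2$ has a positive limit for $\epsilon>\epsilon_c$.
\end{corollary}

\begin{proof}
For $\Lambda\in K=[-2,0]$ we have $r+2D\Lambda\ge0$, so both roots of (\ref{dispEI}) have real part $-1$. In the basis $(1,\pm1)/\sqrt2$, the symmetric part of $\J$ is
\[
-I+\frac D4\begin{pmatrix}0&\Gamma\\ \Gamma^T&0\end{pmatrix}.
\]
Hence $w=-1+D\|\Gamma\|/4$. Absolute row and column sums give $\|\Gamma\|\le2$, and the alternating vector shows that $\|\Gamma\|\to2$.

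Put $\kappa=2\epsilon-1$, $c=8/(rD)$ and $1+\Lambda=x+iy$. By (\ref{dispEI}), the imaginary $s$ axis is mapped onto the parabola $y^2=4c(x-x_0)$, where $x_0=1-c(1+r^2/16)<-1$. The ellipse (\ref{ellipse}) is $y^2=\kappa^2(1-x^2)$, $|x|\le1$. So we must find the sign on $[-1,1]$ of
\[
\Phi(x)=\kappa^2(1-x^2)-4c(x-x_0).
\]
This function is negative at $\pm1$. If $\kappa^2\le2c$, it is decreasing on $[-1,1]$, and hence negative throughout. Otherwise its maximum there is $(\kappa+2c/\kappa)^2-c^2(r^2+16)/4$. This expression increases with $\kappa$ and vanishes at $\kappa=2\epsilon_c-1>\sqrt{2c}$.

For $\epsilon>\epsilon_c$, therefore, $E$ is not empty. For $\epsilon<\epsilon_c$, no eigenvalue of $M$ is imaginary on the filled ellipse. That set is connected and contains $K$, so $\alpha_{\rm loop}<0$, and Corollary \ref{transition} applies.
\end{proof}

For the values $r=50$ and $D=10$ used in \cite{fanelli}, the transition occurs at $\epsilon_c\simeq0.646$. On both sides of it, $\alpha=-1$ and $w\to4$.

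The constant $\Dir$ can sometimes be written in closed form. Take $\epsilon=1$, $D=r/2$ and $r>4$, so that (H3) holds with $K=[-1,0]$. Put $g=r/4$ and $\vartheta=\arccos(1/g)$. Then $X$ is the disc $|s+1|<g$, the gain is $Q=2\ln(g/|s+1|)$, and $\tilde\mu=2\delta_{-1}$. On $X\cap\{\re s<0\}$, the difference $Q-h$ is twice the Green function of that region with pole at $-1$. Hence $\Dir=4\ln(g/\mathcal R)$, where $\mathcal R$ is the conformal radius of the region at $-1$.

The map $(s+1-ge^{i\vartheta})/(s+1-ge^{-i\vartheta})$ sends the region onto a sector of opening $\pi-\vartheta$. It sends $-1$ to the point of modulus one at angle $\vartheta$ from a side, and its derivative there has modulus $2\sin\vartheta/g$. Computing $\mathcal R$ in the sector gives
\begin{equation}\label{closed}
\lim_{N\to\infty}\frac{\Ent_N}{N^2}=2\ln\frac{\pi\sin\vartheta}{(\pi-\vartheta)\sin\frac{\pi\vartheta}{\pi-\vartheta}},\qquad\cos\vartheta=\frac4r .
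\end{equation}

As a check, consider the scalar cascade with drift $-\zeta_j+g\zeta_{j+1}$, for which the same calculation gives one quarter of this limit. At $g=2$ one finds $\Dir=\ln(3\sqrt3/4)$. Noise on the inlet node alone would produce the covariance $\frac12\binom{i+j}i$, with $i,j$ counted from the inlet. The determinant of $\delta_{ij}+\binom{i+j}i$, evaluated by Andrews \cite{andrews}, does grow like $(3\sqrt3/4)^{N^2+o(N^2)}$.

\section{Thermodynamics on arbitrary networks}

The exact law (\ref{law}) uses the structure of the chain, but superextensivity does not depend on it. The next theorem gives a general form of the association between amplitude and entropy seen in \cite{nicoletti}. It also bounds the entropy of any network that is stabilized by cutting a few links. Its second part uses a dimension count familiar from estimates of control energy \cite{pasqualetti}.

\begin{theorem}\label{general}
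Let $\J$ be any real $n\times n$ matrix with $\|\J\|\le b$ and $\alpha(\J)<0$. Take $\mathcal B=I$, and let $\Ent$ be the stationary entropy.

{\rm(i)} Suppose that $\alpha(\J)\le-\delta$. For every $\lambda>0$ there are $\kappa>0$ and $n_0$, depending only on $\lambda,b,\delta$, with the following property. If $n\ge n_0$ and $c_1\ge e^{\lambda n}$, then $c_k\ge e^{\lambda n/2}$ for all $k\le\kappa n$. Consequently, along any sequence with $n\to\infty$ and fixed $b,\delta$,
\[
\liminf n^{-1}\ln\langle|\zeta|^2\rangle>0\quad\Longleftrightarrow\quad\liminf n^{-2}\Ent>0 .
\]

{\rm(ii)} Suppose that $\J-\J_0$ has rank at most $r_0$, where $\|\J_0\|\le b$ and $\J_0$ has $k$ orthonormal left eigenvectors whose eigenvalues have real part at least $a>0$. Then
\[
\ln\det\C\ge\frac a{4b}\left(\frac{k^2}{2r_0}-k\right)-n\ln(8b).
\]
\end{theorem}

\begin{proof}
(i) Constants $A$ below depend only on $\lambda,b,\delta$, and $n$ is large. Take $|y|=1$ with $|y|_\C^2=c_1$, and let $z$ be as in (\ref{form}). Since $|z|\le2/|s|$ for $|s|\ge2b$, the supremum of $|z|$ on the imaginary axis is at least $e^{\lambda n/2}/A$. For $\re s\ge-\delta/2$ we have $|z|\le A^n$, because $\|(s-\J)^{-1}\|\le\|s-\J\|^{n-1}/|\det(s-\J)|$. The three lines theorem then gives $\eta>0$, independent of $n$, and a point $s_1$ with
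\[
\re s_1=\eta,\qquad |s_1|\le2b,\qquad |z(s_1)|\ge e^{2\lambda n/5}.
\]

Let $\phi$ be a polynomial of degree less than $k$, normalized by $\max_{|s|=3b}|\phi|=1$. Put $y_\phi=y\phi(\J)$. Cauchy's formula gives $|y_\phi|\le A$ and
\[
|y_\phi(s-\J)^{-1}-\phi(s)z(s)|\le A\qquad(|s|\le2b).
\]
Reflect the zeros of $\phi$ that lie in the right half-plane across the imaginary axis. The resulting polynomial $\tilde\phi$ has the same modulus on the axis. Each of its zeros $\sigma$ satisfies $|s_1-\sigma|\ge\max(\eta,|\sigma|-2b)\ge(3b+|\sigma|)/A$, so $|\tilde\phi(s_1)|\ge A^{-k}$. The maximum principle for $\tilde\phi z/(s+b)^k$ in the right half-plane yields
\[
\sup_\omega\frac{|\phi(i\omega)z(i\omega)|}{|i\omega+b|^k}\ge A^{-k}e^{2\lambda n/5}.
\]
For $|\omega|>2b$ the quotient is at most $A^k$. Choose $k=\lfloor\kappa n\rfloor$ with $\kappa$ small. Then $|\phi z|\ge e^{\lambda n/3}$ at some $i\omega$ with $|\omega|\le2b$. By (\ref{bernstein}), $y_\phi\neq0$ and $|y_\phi|_\C\ge e^{\lambda n/4}|y_\phi|$. This holds on a space of dimension $k$, so $c_k\ge e^{\lambda n/2}$. The equivalence follows from (\ref{floor}), from $c_1\le\langle|\zeta|^2\rangle\le nc_1$ and from $\det\C\le c_1^n$.

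(ii) Fix an integer $l\ge1$. In the span of the given eigenvectors, impose $y\J_0^i(\J-\J_0)=0$ for $0\le i<l$. This leaves at least $k-r_0l$ dimensions, and ensures that $y\J^i=y\J_0^i$ for $i\le l$. At time $\tau=l/(8b)$,
\[
|ye^{\tau\J}-ye^{\tau\J_0}|\le2|y|\sum_{i>l}\frac{(l/8)^i}{i!}\le2|y|\sum_{i\ge2}\left(\frac e8\right)^i\le\frac{|y|}2 .
\]
Hence $|ye^{\tau\J}|\ge e^{a\tau}|y|/2$. By (\ref{form}) and (\ref{floor}), $|y|_\C^2\ge|ye^{\tau\J}|_\C^2\ge e^{al/(4b)}|y|^2/(8b)$. The min-max principle, together with (\ref{floor}) when $i<r_0$, gives
\[
\ln c_{k-i}\ge\frac a{4b}\left\lfloor\frac i{r_0}\right\rfloor-\ln(8b),\qquad0\le i<k .
\]
Sum over $i$ and use (\ref{floor}) for the remaining eigenvalues.
\end{proof}

Part (ii) applies to any translation invariant medium of finite range in a $d$-dimensional box of side $L$. Take for $\J_0$ the Jacobian with periodic boundary conditions. If its dispersion relation is unstable somewhere, plane waves supply $k\ge\mathrm{const}\cdot L^d$ orthonormal eigenvectors with a common $a>0$. Opening the boundary is a bounded change of rank $O(L^{d-1})$. Whenever the open box is stable, its entropy is therefore at least $\mathrm{const}\cdot L^{d+1}$ for large $L$.

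\section{Conclusions}

Non normality can change the order of growth of the stationary entropy. In the linear noise regime, a stable chain satisfying (H1)--(H3) has entropy $\Dir N^2/2+o(N^2)$, and both $\Dir$ and the distribution of the exponentially large variances are fixed by potential theory on the dispersion curve. This gives a precise form to the proposal of Nicoletti \emph{et al.} \cite{nicoletti}. It also shows that reactivity, which orders their data on three nodes, does not decide the behavior of long chains. For homogeneous chains the deciding property is the stability of the closed loop.

Two questions remain open. We have not found the exact constant in higher dimensions, or for two-sided couplings that are not of the form (\ref{J}); there, Theorem \ref{general} gives only lower bounds. Also, at fixed volume the fluctuations of a long enough amplifying chain saturate \cite{fanelli}, and our results do not describe the crossover from the quadratic law to that nonlinear regime.

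\end{document}
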